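# The Price of Subgoals: Hierarchical Distance Decomposition in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting how long an agent needs to reach a distant state is hard when actions have random outcomes. Landmark methods add short-range distances along a chain of subgoals, but an optimal policy need not pass through any fixed state, so the usual justification fails. We determine how much such a chain can lose. Suppose that any two outcomes of an action are within $L$ expected steps of each other, that distances are known up to radius $R$, and that at most $N$ landmarks lie within that radius. To leading order, randomness then costs the best chain a relative error of at most $L\sqrt{\log N/(2R)}$, at every horizon. We find the exact worst-case factor for every growth rate $\log N/R$, and show that no other use of local distances can improve it. We also prove that state-only trajectories of short tasks determine optimal expected times between distant states, with relative error of optimal order.

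## 1 Introduction

An agent that knows how far apart states are can choose subgoals, shape rewards, and plan. With deterministic transitions, the natural distance is the *Minimum Action Distance* (MAD), the fewest actions leading from one state to another (Steccanella et al., 2026a). With random transitions, the MAD assumes that every outcome favours the agent. The distance that matters for control is then the *optimal expected hitting time*: the smallest expected number of actions with which a policy reaches the goal.

Learned distances tend to be trustworthy only at short range. Steccanella et al. (2026b) address this with *hierarchical distance decomposition*, which answers a long-range query by a shortest path through landmark states. Their error bound cuts a shortest path into short pieces whose lengths add up to the whole. Expected hitting times satisfy the triangle inequality, but they generally admit no such pieces. An optimal policy continues from wherever the noise takes it, whereas an agent bound to a subgoal must steer back to that subgoal. This cost recurs at every hop, and it can be a constant fraction of the total however long the hops are.

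We show that two quantities govern this cost. One is the *slip cost* $L$, which bounds the expected time to move between two outcomes of the same action. The other is the *growth rate* $h=\log N/R$, where $N$ counts the landmarks within the hop radius $R$. As $R$ grows, the worst-case ratio between the best chain and the best policy converges to

$$
\rho_L(h)=\sup\bigl\{\,v=1+L(q-p)\;:\;p,q\in(0,1),\ \ \mathrm{kl}(q,p)\le h\,v\,\bigr\},\tag{1}
$$

where $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. For small $h$ this is about $1+L\sqrt{h/2}$. Above the scale $R\approx L^2\log N$, goal-reaching in a stochastic environment is therefore close to a deterministic shortest-path problem.

Our contributions are: (1) a horizon-independent bound on the relative error of landmark decomposition for optimal expected hitting times (Section 5.2); (2) a matching lower bound, including the constant, that also covers other estimators and agents that replan over local options (Section 5.3); and (3) an estimator that recovers these distances from short trajectories with no action or goal labels (Sections 4.2 and 5.4).

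## 2 Related Work

**Temporal distance learning.** Quasimetric methods recover shortest-path distances from local constraints (Wang et al., 2023; Steccanella et al., 2026a). Park et al. (2025) compose values through intermediate states and assume deterministic dynamics. Under noise, that update converges to the distance in the support graph (Chowdhury et al., 2026). Myers et al. (2025) show that optimality for nearby goals can extend to distant ones, using distributions over states as waypoints in the stochastic case.

**Landmark planning.** Landmark hierarchies for stochastic domains go back to Kaelbling (1993), and Eysenbach et al. (2019) build such graphs from learned values. Lane and Kaelbling (2002) treat navigation macro-actions as nearly deterministic. Mann et al. (2015) bound the loss of landmark options in terms of assumed landmark and relaxation errors. Steccanella et al. (2026b, Appendix C) note that, with options that reach their targets, graph search finds the best landmark chain. They do not compare that chain with the best policy.

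**Learning without actions.** A trajectory can look good because of luck (Paster et al., 2022). Park et al. (2023) point out that states alone cannot separate luck from skill, which rules out unbiased action-free values. They leave stochastic environments to future work.

**Relation to our work.** We use single states as subgoals and derive, rather than assume, the accuracy of the deterministic abstraction. We know of no earlier sharp bound on this accuracy. The tools are classical. The upper bound rests on the exponential supermartingales of Hoeffding (1963) and Azuma (1967). The principle that entropy limits how far randomness can carry a process appears in Varopoulos (1985), Carne (1985), and Marton (1986). Our lower bound embeds the random-experts construction of Cesa-Bianchi et al. (1997) in a butterfly network.

## 3 Problem Setting

We consider a finite Markov Decision Process (MDP) with states $\mathcal S$, state-dependent action sets, and transition function $P$. Each action costs one step. The MDP is communicating, so every state can be reached from every other. The target distance is

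$$
d^*(x,y)=\min_\pi\ \mathbb E^\pi_x\bigl[\min\{t\ge0:X_t=y\}\bigr].
$$

We use the following standard facts (Bertsekas and Tsitsiklis, 1991). A stationary policy attains the minimum, and $d^*$ is a finite quasimetric. For each goal $c$, the function $d^*(\cdot,c)$ is the largest $F$ with $F(c)=0$ and

$$
F(x)\le 1+\sum_yP(y\mid x,a)F(y)\qquad\text{for all }x,a.\tag{2}
$$

Let $\mathcal C\subseteq\mathcal S$ be a set of landmarks. A *chain* from $s$ to $g$ is a sequence $s=y_0,y_1,\dots,y_m=g$ whose interior points are landmarks. Its *cost* is $\sum_i d^*(y_{i-1},y_i)$. This is the expected time taken by an agent that reaches each subgoal in turn as fast as possible. Our goal is to compare this cost with $d^*(s,g)$ when every hop must be short.

## 4 Hierarchical Distance Decomposition under Noise

### 4.1 Composing a Base Model

Given a learned model $d_\theta\ge0$ and a radius $R$, define

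$$
\hat d_H(s,g)=\min\Bigl\{\sum_{i=1}^m d_\theta(y_{i-1},y_i)\;:\;\text{chains with }d_\theta(y_{i-1},y_i)\le R\text{ for all }i\Bigr\}.
$$

On distant pairs this is the multi-hop estimator of Steccanella et al. (2026b), with untruncated candidate sets and edge threshold $R$.

### 4.2 Composing State-Only Trajectories

The second estimator takes its edge weights directly from data. It uses a map $\phi$, fixed in advance, that sends each state to a landmark within $\delta$ of it in both directions and sends each landmark to itself.

> **Algorithm 1: Stitching with a charge for luck**
>
> **Input:** $n$ state-only episodes of at most $H$ transitions each; $\phi$, $\delta$, $L$; failure probability $\eta\in(0,1)$.
>
> 1. Set $\iota=\log(2nH^2|\mathcal C|/\eta)$ and $w(t)=t+2\delta+L\sqrt{\iota t/2}$.
> 2. For each episode $(x_0,x_1,\dots)$ and each $i<j$, add an edge $\phi(x_i)\to\phi(x_j)$ of weight $w(j-i)$.
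> 3. Return the shortest-path distances $\hat d_{\mathcal D}$ between landmarks.

The running time is $O(nH^2+|\mathcal C|^3)$. With $\mathcal C=\mathcal S$, $\delta=0$, and no square-root term, the algorithm returns the MAD of the observed transitions. The square-root term makes it expensive to join many short lucky segments, and it is relatively small on long ones.

## 5 Theoretical Analysis

Under three assumptions, Theorem 1 bounds the relative overestimate of $\hat d_H$ on distant pairs by

$$
O\!\left(\frac{\delta+\varepsilon}{R}+L\sqrt{\frac{\log 4N}{R}}\right)
$$

whenever this quantity is small. The first term comes from landmark spacing and model error. The second is the price of committing to subgoals, and Theorem 2 shows that it cannot be reduced. The three theorems are proved in Appendix A.

### 5.1 Assumptions

**Assumption 1 (Recoverable slips).** There is an $L\ge1$ such that $d^*(y,y')\le L$ whenever $y$ and $y'$ are possible outcomes of the same action in the same state.

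Noise may occur at every step, and actions may be irreversible. For an example, take any grid maze in which each move goes wrong with a state-dependent probability at most $\zeta<1/2$, leaving the agent in place or in another adjacent cell. Heading for a goal reduces the grid distance by at least $1-2\zeta$ per step in expectation, so $L=2/(1-2\zeta)$ works.

**Assumption 2 (Local accuracy).** If $\min(d_\theta(x,y),d^*(x,y))\le R$, then $|d_\theta(x,y)-d^*(x,y)|\le\varepsilon$.

**Assumption 3 (Coverage).** Every state $x$ has a landmark $\phi(x)$ with $d^*(x,\phi(x))\le\delta$ and $d^*(\phi(x),x)\le\delta$.

The last two are adapted from Steccanella et al. (2026b). We write

$$
N=\max_x|\{c\in\mathcal C:d^*(x,c)\le R\}|.
$$

**Proof idea.** *Upper bound.* Run an optimal policy for $g$ and choose the subgoals in hindsight along its trajectory. For a landmark $c$ fixed in advance, Equation 2 says that no policy approaches $c$ by more than one unit per step on average. Any faster progress is luck, and luck is concentrated. Choosing $c$ in hindsight among $N$ candidates adds only about $L\sqrt{R\log N/2}$ per hop. The cost of the hindsight chain is thus, in expectation, close to the duration of the trajectory. At least one realization does as well as this expectation, and that chain can be fixed in advance.

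*Lower bound.* We build rooms with many doors and add a noisy action. Distance to a particular door is convex in the agent's position, so noise cannot help in reaching it. Noise does help in reaching *some* door. We connect the rooms so that every nearby goal dictates the door, while a distant goal allows any door.

### 5.2 Two-Sided Error Bound

**Theorem 1 (Subgoal chains are near-optimal).** *Let Assumptions 1–3 hold, suppose $r=R-6\delta-\varepsilon-L-1>0$, and let $d^*(s,g)>R$.*

*(i) (Bounded underestimation.) If a chain with $m$ hops attains $\hat d_H(s,g)$, its cost lies between $d^*(s,g)$ and $\hat d_H(s,g)+m\varepsilon$. If $d_\theta$ satisfies the triangle inequality, some such chain has $m\le 2\hat d_H(s,g)/R+1$.*

*(ii) (Bounded overestimation.)*

$$
\hat d_H(s,g)\le\Bigl(1+\frac{4\delta+2\varepsilon}{r}\Bigr)\,\rho_L\Bigl(\frac{\log 4N}{r}\Bigr)\,d^*(s,g).
$$

*Moreover, $\rho_L(h)\le1+L\sqrt{h/2}+L^2h/2$.*

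Part (i) is essentially the argument of Steccanella et al. (2026b). Part (ii) is the new statement. Neither the horizon nor the number of actions enters its factor.

In the maze example, $N\le(2R+1)^2$. For fixed $\zeta,\delta,\varepsilon$, the relative error is then $O(\sqrt{\log R/R})$ for every maze size and wall layout. More generally, it tends to zero whenever balls grow subexponentially in $R$.

### 5.3 A Matching Lower Bound

An *$R$-twin with gap $\Gamma$* is a pair of communicating MDPs $\mathcal M_0,\mathcal M_1$ on the same states, with optimal expected hitting times $d_0,d_1$, such that:

- **(a)** $\mathcal M_0$ is deterministic. $\mathcal M_1$ is $\mathcal M_0$ with one extra action, and it satisfies Assumption 1.
- **(b)** $d_1\le d_0\le d_1+2$ on every pair with $d_1\le R$.
- **(c)** Some pair $s\ne g$ has $d_0(s,g)\ge\Gamma\,d_1(s,g)$. Every chain of states from $s$ to $g$ whose hops have $d_1\le R$ costs at least $d_0(s,g)$ in $\mathcal M_1$.

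**Theorem 2 (The price is unavoidable).** *Let $L\ge1$ be an integer.*

*(i) For every $h>0$, every $\Gamma<\rho_L(h)$, and all large $R$, there is an $R$-twin with gap $\Gamma$ and at most $e^{hR}$ states.*

*(ii) For every integer $k\ge1$ and even $\ell\ge L^2$, put $R=k(2\ell+1)$. There is an $R$-twin with gap $1+\frac L{34}\sqrt{k/R}$ and at most $50R^52^k$ states. If $L$ is even, then $d_0=d_1$ on all pairs with $d_1\le R$.*

**Corollary 1 (Exact price of subgoals).** *Fix an integer $L\ge1$ and $h>0$, and take $d_\theta=d^*$ and $\mathcal C=\mathcal S$. Consider the supremum of $\hat d_H(s,g)/d^*(s,g)$ over all pairs $s\neq g$ in all MDPs that satisfy Assumption 1 and have at most $e^{hR}$ states. It converges to $\rho_L(h)$ as $R\to\infty$. As $h\to0$,*

$$
\rho_L(h)=1+(1+o(1))\,L\sqrt{h/2}.
$$

In Theorem 2(ii), $\log|\mathcal S|=O(k)$ once $k\ge\log_2R$. The order $L\sqrt{\log|\mathcal S|/R}$ is therefore sharp even with polynomially many states. Taking $\ell$ close to $L^2$ gives a constant loss at a radius of order $L^2\log|\mathcal S|$.

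**Other estimators.** The model $d_\theta=d_0$ satisfies Assumption 2 with $\varepsilon=2$ in both MDPs. An estimator that sees only this model, and trajectories that avoid the extra action, cannot tell the two apart. If it does not underestimate in $\mathcal M_0$, it overestimates by a factor $\Gamma$ in $\mathcal M_1$.

**Replanning.** In $\mathcal M_1$, the shortest paths of $\mathcal M_0$ are options within two steps of optimal for every nearby goal. An agent acting only through them needs at least $d_0(s,g)$ steps, however it sequences or interrupts them. Planning in a semi-Markov model over local options therefore has no better worst case.

### 5.4 Learning from State-Only Trajectories

Episodes may come from arbitrary unknown policies, which may depend on the entire past. For accuracy, some of them must solve short tasks well.

**Assumption 4 (Local demonstrations).** For each ordered pair of distinct landmarks with $d^*(c,c')\le R$, each episode is chosen, before it starts, to be a demonstration of $(c,c')$ with probability at least $\alpha$ given the earlier episodes. A demonstration starts at $c$ and follows a policy that reaches $c'$ in expected time at most $d^*(c,c')+\nu$. It continues at least until it reaches $c'$ or has made $H$ transitions.

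The learner is not told $R$, $\alpha$, $\nu$, the goals, or which episodes are demonstrations.

**Theorem 3 (Optimal expected times without actions).** *Let Assumptions 1 and 3 hold.*

*(i) (No underestimation.) For any behaviour, with probability at least $1-\eta/2$, every path in the graph of Algorithm 1 has cost at most its weight. In particular, $\hat d_{\mathcal D}\ge d^*$.*

*(ii) (Bounded overestimation.) Suppose also that Assumption 4 holds, $R\ge16(\delta+\nu+L^2\iota)$, $H\ge2R$, and $n\ge\frac2\alpha\log(2|\mathcal C|^2/\eta)$. With probability at least $1-\eta$, all landmarks $s,g$ with $d^*(s,g)>R$ satisfy*

$$
d^*(s,g)\le\hat d_{\mathcal D}(s,g)\le\Bigl(1+\frac{21(\delta+\nu)}R+10L\sqrt{\frac\iota R}\Bigr)d^*(s,g).
$$

The distance $d^*(s,g)$ may be arbitrarily longer than every episode.

The rate is optimal. In Theorem 2(ii) with $k\ge\log_2R$, let each episode follow a shortest path of $\mathcal M_0$ between a uniformly random pair with $d_1\le R$. Assumption 4 then holds in both MDPs with $\mathcal C=\mathcal S$, $\nu=2$, and $\alpha=|\mathcal S|^{-2}$, and the data have the same law in both. Whatever the number of episodes, any estimator has relative error $\Omega(L\sqrt{\log|\mathcal S|/R})$ with probability at least $1/2$ in one of them. Theorem 3 attains this order with polynomially many episodes.

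**Beyond the assumptions.** Lemma 4 holds without Assumption 1, with a bound that depends on the noise along one optimal policy. Appendix B replaces coverage by random landmarks. Appendix C treats continuous state spaces with goal regions.

## 6 Conclusion

We determined the worst-case cost of replacing an optimal policy by a chain of nearby subgoals in a stochastic environment. The relative cost does not grow with the horizon, and it vanishes once the hop radius is large compared with $L^2\log N$. At essentially the same scale, luck becomes small enough that optimal expected times can be learned without action labels.

The guarantees need an accurate local model or competent local demonstrations, and they are loose at small radii. The lower bounds use irreversible doors and, for the exact constant, many actions. It remains open whether the logarithm is needed in reversible planar mazes.

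# Appendix

## A Proofs

We write $d=d^*$. For $\lambda>0$ and $Y\sim P(\cdot\mid x,a)$, define

$$
\Lambda_{x,a}(\lambda)=\max_{c\in\mathcal S}\ \log\mathbb E\,e^{\lambda(d(x,c)-d(Y,c))},\qquad
\Lambda_L(\lambda)=\max_{p\in[0,1]}\bigl[\lambda(1-pL)+\log(1-p+pe^{\lambda L})\bigr].
$$

### A.1 The Upper Bound

**Lemma 1 (Properties of $\rho_L$).** *Let $h>0$.*

1. *$\rho_L(h)=\inf_{\lambda>h}\Lambda_L(\lambda)/(\lambda-h)$, and $\rho_L$ is nondecreasing and right-continuous.*
2. *The supremum in Equation 1 is unchanged if restricted to rational $p<q$ with $\mathrm{kl}(q,p)<hv$.*
3. *$\rho_L(h)\le1+L\sqrt{h/2}+L^2h/2$, and $\rho_L(h)=1+(1+o(1))L\sqrt{h/2}$ as $h\to0$.*

*Proof.* (1) Since $\log(1-p+pe^{\lambda L})=\sup_q[\lambda Lq-\mathrm{kl}(q,p)]$, we have $\Lambda_L(\lambda)=\sup_{p,q}[\lambda v-\mathrm{kl}(q,p)]$. The function $v$ is affine and $\mathrm{kl}$ is jointly convex, so Equation 1 is a convex program. It is strictly feasible at $p=q=1/2$. Lagrange duality gives

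$$
\rho_L(h)=\inf_{\mu\ge0}\ \sup_{p,q}\bigl[(1+\mu h)v-\mu\,\mathrm{kl}(q,p)\bigr].
$$

The inner supremum equals $1+L$ at $\mu=0$ and is always at most $(1+\mu h)(1+L)$, so we may restrict to $\mu>0$. Substituting $\lambda=h+1/\mu$ gives the formula. Monotonicity is clear from Equation 1. An infimum of continuous functions is upper semicontinuous, so the nondecreasing function $\rho_L$ is right-continuous.

(2) Moving a feasible point slightly towards $(1/2,1/2)$ makes it strictly feasible, and the strictly feasible set is open. That set contains points with $v>1$, so points with $q\le p$ can be ignored.

(3) Put $x=L^2h/2$. For a feasible point with $t=v-1\ge0$, Pinsker's inequality $\mathrm{kl}(q,p)\ge2(q-p)^2$ gives $t^2\le x(1+t)$. Hence $t\le\sqrt x+x$. The matching lower estimate follows from $\mathrm{kl}(\frac12+u,\frac12)=2u^2+O(u^4)$. $\square$

**Lemma 2 (One step).** *Under Assumption 1, the progress $Z=d(x,c)-d(Y,c)$ has mean at most $1$ and lies in an interval of length $L$. Moreover, $\Lambda_{x,a}\le\Lambda_L$ and $d(x,Y)\le L+1$.*

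*Proof.* The bound on the mean is Equation 2. For two outcomes $y,y'$ we have $d(y,c)-d(y',c)\le d(y,y')\le L$, so $Z\in[z,z+L]$ for some $z$. Write $\mathbb EZ=z+pL$, so that $z\le1-pL$. Convexity gives

$$
\mathbb Ee^{\lambda Z}\le e^{\lambda z}(1-p+pe^{\lambda L})\le e^{\Lambda_L(\lambda)}.
$$

Finally, Equation 2 with an outcome $y$ as the goal gives $d(x,y)\le1+\mathbb E\,d(Y,y)\le1+L$. $\square$

Fix $s\ne g$. Let $(X_t,A_t)$ be a run from $s$ of an optimal policy for $g$, and let $T$ be its hitting time of $g$. Thus $\mathbb ET=d(s,g)$. Put

$$
\bar\Lambda(\lambda)=\frac1{\mathbb ET}\,\mathbb E\sum_{t<T}\Lambda_{X_t,A_t}(\lambda).
$$

**Lemma 3 (Subgoals chosen in hindsight).** *Let $0=\tau_0<\dots<\tau_m=T$ be stopping times, with $m$ random. Let $y_i$ be a state determined at time $\tau_i$, with $y_m=g$. Suppose that, for $1\le i<m$, $y_i$ lies in a set $\mathcal B_i$ of at most $N$ states determined at time $\tau_{i-1}$. Then*

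$$
\lambda\,\mathbb E\sum_{i=1}^m\bigl[d(X_{\tau_{i-1}},y_i)-d(X_{\tau_i},y_i)\bigr]\le\bar\Lambda(\lambda)\,d(s,g)+\mathbb E\bigl[(m-1)\log 2N+\log2\bigr].
$$

*Proof.* Fix $i$ and condition on the history at time $\tau_{i-1}$, on the event $\{m\ge i\}=\{\tau_{i-1}<T\}$. For each state $c$, let

$$
W_i(c)=\exp\Bigl(\lambda\bigl[d(X_{\tau_{i-1}},c)-d(X_{\tau_i},c)\bigr]-\sum_{\tau_{i-1}\le t<\tau_i}\Lambda_{X_t,A_t}(\lambda)\Bigr).
$$

By the definition of $\Lambda_{x,a}$, this is the stopped value of a nonnegative supermartingale started at $1$. Its conditional mean is therefore at most $1$.

Set $\kappa_i=\log2N$ if $i<m$ and $\kappa_i=\log2$ if $i=m$. In both cases,

$$
e^{-\kappa_i}W_i(y_i)\le\frac12W_i(g)+\frac1{2N}\sum_{c\in\mathcal B_i}W_i(c).
$$

The right side has conditional mean at most $1$. Jensen's inequality gives $\mathbb E[\mathbf 1_{m\ge i}(\log W_i(y_i)-\kappa_i)]\le0$. Summing over $i$ proves the claim. The sum and expectation can be exchanged because the absolute values of the terms add up to at most a constant times $T$. $\square$

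**Lemma 4 (A cheap chain exists).** *Let Assumption 3 hold and let $d(s,g)>R$. Suppose $d(X_t,X_{t+1})\le b$ for all $t<T$ almost surely, and $r=R-6\delta-b>0$. Put $h=\log(4N)/r$. For every $\beta\ge0$, there is a chain from $s$ to $g$ with all hops at most $R$ and*

$$
\sum_{i=1}^m\bigl(d(y_{i-1},y_i)+\beta\bigr)\le\Bigl(1+\frac{4\delta+2\beta}r\Bigr)\inf_{\lambda>h}\frac{\bar\Lambda(\lambda)}{\lambda-h}\;d(s,g).
$$

*Under Assumption 1, one may take $b=L+1$, and the infimum is at most $\rho_L(h)$.*

*Proof.* Redefine $\phi(g)=g$, and set $r'=r+4\delta=R-2\delta-b$. Start from $\tau_0=0$ and $y_0=s$. Let $\tau_i$ be the first $t>\tau_{i-1}$ at which $t=T$ or $d(y_{i-1},\phi(X_t))>r'$, and let $y_i=\phi(X_{\tau_i})$. This gives a random chain from $s$ to $g$. Write $D_i=d(y_{i-1},y_i)$ and $D=\sum_iD_i$.

*The hops are short.* We have $d(y_{i-1},\phi(X_{\tau_i-1}))\le r'$. If $\tau_i-1>\tau_{i-1}$, this follows from the definition of $\tau_i$. Otherwise the distance is at most $\delta\le r'$. Coverage also gives

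$$
d(\phi(X_t),\phi(X_{t+1}))\le b+2\delta.\tag{3}
$$

Hence $D_i\le R$. Lemma 3 thus applies, with $\mathcal B_i$ the set of landmarks within $R$ of $y_{i-1}$.

*There are few hops.* Since $D\ge d(s,g)>R$, we have $m\ge2$. Since $D_i>r'$ for $i<m$, it follows that $m-1\le D/r'$ and $m\le2D/r'$. Also,

$$
(m-1)\log2N+\log2\le(m-1)\log4N\le hrD/r'.
$$

*The total is small.* Coverage gives $d(y_{i-1},X_{\tau_{i-1}})\le\delta$ and $d(X_{\tau_i},y_i)\le\delta$, so

$$
d(X_{\tau_{i-1}},y_i)-d(X_{\tau_i},y_i)\ge D_i-2\delta.\tag{4}
$$

These terms add up to at least $D-4\delta D/r'=rD/r'$. Lemma 3 therefore yields

$$
(\lambda-h)\,\frac r{r'}\,\mathbb ED\le\bar\Lambda(\lambda)\,d(s,g).
$$

For every $\lambda>h$ we obtain

$$
\mathbb E[D+\beta m]\le\frac{r'+2\beta}{r'}\,\mathbb ED\le\frac{r'+2\beta}r\cdot\frac{\bar\Lambda(\lambda)}{\lambda-h}\,d(s,g).
$$

The random chain does not depend on $\lambda$, so we may take the infimum. Some realization of $D+\beta m$ is at most its expectation, and this gives the required chain. The last sentence of the lemma follows from Lemmas 1 and 2. $\square$

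**Proof of Theorem 1.** (i) Each hop has $d_\theta\le R$, so $d\le d_\theta+\varepsilon$ on it. The cost is at least $d(s,g)$ by the triangle inequality.

If $d_\theta$ satisfies the triangle inequality, take a minimizing chain with the fewest hops. Any two consecutive hops have total weight above $R$, since otherwise they could be merged. Hence $\lfloor m/2\rfloor R\le\hat d_H(s,g)$.

(ii) Apply Lemma 4 with radius $R-\varepsilon$ and $\beta=\varepsilon$, keeping $N$ as an upper bound on the landmark count. Each hop of the resulting chain has $d_\theta\le d+\varepsilon\le R$. The chain is thus admissible for $\hat d_H$, and its weight is at most the sum bounded in the lemma. The estimate on $\rho_L$ is Lemma 1(3). $\square$

### A.2 The Lower Bound

**Construction.** Choose integers $K\ge2$, $k\ge1$, and $1\le\ell\le M$, and a rational $p\in(0,1)$ with $p\ell\in\mathbb Z$. Let $u$ be the least positive integer with $uLp\in\mathbb Z$, and put $B=(L+1)M$. Let $J$ be a multiple of $k$ with $J\ge\max(B,2k+1)$. Throughout, $\|\cdot\|$ is the maximum norm.

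A *room* is a pair $\omega=(j,w)$, with a layer $j\in\mathbb Z_J$ and a word $w\in\{1,\dots,K\}^{\mathbb Z_k}$. Each room has $K$ doors. Door $i$ leads to the room in layer $j+1$ whose word is $w$ with entry $j\bmod k$ overwritten by $i$.

A state is a room together with a position $z\in Q=([-B,B]\cap\frac1u\mathbb Z)^K$. The MDP $\mathcal M_0$ has two kinds of action:

- *Walk* to any $z'\in Q$ in the same room with $\|z'-z\|\le1$.
- If $z_i\ge M$, *exit* through door $i$ to position $0$ of the next room.

The MDP $\mathcal M_1$ has one more:

- *Sprint* from $z$ to $z+\xi$, where $\xi_i=1+L(\chi_i-p)$ and the $\chi_i$ are independent Bernoulli$(p)$ variables. This action is available when all its outcomes lie in $Q$.

Any $k$ consecutive doors overwrite the whole word, so both MDPs are communicating. Walking from $z$ to $z'$ takes $\lceil\|z-z'\|\rceil$ steps, and two outcomes of a sprint differ by at most $L$. This proves property (a).

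**Lemma 5 (The sprint helps only at long range).** *Let $R\le k(M+1)$, and let $s$ and $g$ be position $0$ in rooms of layers $0$ and $J-1$.*

1. *If $d_1(x,c)\le R$, then $d_1(x,c)\le d_0(x,c)\le d_1(x,c)+2$. If also $u=1$, then $d_0(x,c)=d_1(x,c)$.*
2. *Every chain from $s$ to $g$ with hops $d_1\le R$ has $d_1$-cost at least $d_0(s,g)=(J-1)(M+1)$.*
3. *Let $U_1,\dots,U_K$ be independent copies of $L(\mathrm{Bin}(\ell,p)-p\ell)$, and put*
$$\bar t=\ell+1+\mathbb E\bigl(M-\ell-\max_iU_i\bigr)_+.$$
*Then $d_1(s,g)\le(J-1-k)\,\bar t+k(M+1)$.*

*Proof.* (1) Fix a goal $c$ with position $z^c$. Let $n=n(\omega)$ be the least number of doors from $\omega$ to the room of $c$. A route with $n\le k$ doors overwrites $n$ distinct entries, so the target word determines it. For $1\le n\le k$, let $i(\omega)$ be its first door. Define

$$
F_c(\omega,z)=\begin{cases}
\|z-z^c\| & n=0,\\
(M-z_{i(\omega)})_++1+(n-1)(M+1)+\|z^c\| & 1\le n\le k,\\
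kM+n+\|z^c\| & n>k.
\end{cases}
$$

In all three cases, $F_c(\omega,\cdot)$ is convex and $1$-Lipschitz. Its value at $0$ is $G(n)=M\min(n,k)+n+\|z^c\|$.

We check Equation 2 in $\mathcal M_1$. For walks it follows from the Lipschitz property. For the sprint, $\|\mathbb E\xi\|=1$, so Jensen's inequality gives

$$
\mathbb EF_c(\omega,z+\xi)\ge F_c(\omega,z+\mathbb E\xi)\ge F_c(\omega,z)-1.
$$

Now consider an exit to a room with door count $n'$. We have $n'\ge n-1$ and $n'\equiv n-1\pmod J$, which leaves two cases.

- If $n'=n-1$, then either $n>k$, or the door is $i(\omega)$ and $z_{i(\omega)}\ge M$. Either way, $F_c(\omega,z)=1+G(n')$.
- If $n'\ge n-1+J$, then $1+G(n')\ge G(n)+J\ge G(n)+B\ge F_c(\omega,z)$.

Since $F_c(c)=0$, we conclude that $F_c\le d_1(\cdot,c)\le d_0(\cdot,c)$.

If $d_1(x,c)\le R$, then $n\le k$, because otherwise $F_c(x)>k(M+1)$. Walking along the unique route costs $F_c(x)$, apart from rounding up in the first and last rooms. This adds at most $2$, and nothing if $u=1$.

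(2) Let $\psi(z)=\min(M,\max_iz_i)$. This function is $1$-Lipschitz and satisfies $\psi(z)\le\|z\|$ and $(M-z_i)_+\ge M-\psi(z)$. Hence, for $n\le k$,

$$
d_1((\omega,z),c)\ge F_c(\omega,z)\ge n(M+1)+\psi(z^c)-\psi(z).
$$

Sum this over the hops of the chain. The $\psi$ terms cancel. The door counts add up to a nonnegative integer congruent to $J-1$ modulo $J$, so the cost is at least $(J-1)(M+1)$.

In $\mathcal M_0$, the fastest crossing of a room from position $0$ takes $M+1$ steps. Exactly $J-1$ crossings are needed, which gives the value of $d_0(s,g)$.

(3) In each of the first $J-1-k$ rooms, sprint $\ell$ times, walk to the nearest door, and exit. The sprints are available because $\|\xi\|\le L+1$ and $\ell(L+1)\le B$. They end at the integer position $(\ell+U_i)_i$, so each room takes expected time $\bar t$. Then walk through the $k$ doors that write the word of $g$. $\square$

**Proof of Theorem 2.** By Lemma 5, it remains to choose parameters, bound $d_0(s,g)/d_1(s,g)$, and count the $JK^k(2uB+1)^K$ states.

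(i) By Lemma 1(2), choose rational $p<q$ with $v=1+L(q-p)>\Gamma$ and $I=\mathrm{kl}(q,p)<hv$. For $\ell$ with $p\ell,q\ell\in\mathbb Z$, set

$$
M=v\ell,\qquad K=\bigl\lceil\ell(\ell+1)e^{\ell I}\bigr\rceil.
$$

The method of types gives $\Pr(\mathrm{Bin}(\ell,p)=q\ell)\ge e^{-\ell I}/(\ell+1)$ (Cover and Thomas, 2006, Chapter 11). So some $U_i$ equals $M-\ell$, except with probability at most $e^{-\ell}$. Since $M-\ell-U_i\le L\ell$ always, we get $\bar t\le\ell+1+L\ell e^{-\ell}$.

As $\ell\to\infty$, we have $(M+1)/\bar t\to v$ and $\log K/(M+1)\to I/v<h$. Fix $\ell$ with $(M+1)/\bar t>\Gamma$ and $\log K<h(M+1)$.

Now let $R\to\infty$, with $k=\lceil R/(M+1)\rceil$ and $J=k^2$. The lower bound on $d_0(s,g)/d_1(s,g)$ from Lemma 5 tends to $(M+1)/\bar t>\Gamma$. Also $\log|\mathcal S|=k\log K+O(\log k)$, which is at most $hR$ for large $R$.

(ii) Take $K=2$, $p=1/2$, $M=2\ell$, and $J=kB$. Then $R=k(M+1)$ and $u\le2$, with $u=1$ for even $L$.

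Let $U=\max(U_1,U_2)$. The difference $U_1-U_2$ is $L/2$ times a sum of $2\ell$ independent signs. Such a sum has expected absolute value at least $\sqrt\ell$ (Szarek, 1976). Therefore

$$
\mathbb EU=\tfrac12\,\mathbb E|U_1-U_2|\ge L\sqrt\ell/4.
$$

From $(x-\ell)_+\le x^2/(4\ell)$ and $\mathbb EU_i^2=L^2\ell/4$, we get $\mathbb E(U-\ell)_+\le L^2/8\le L\sqrt\ell/8$. Hence

$$
\bar t=2\ell+1-\mathbb EU+\mathbb E(U-\ell)_+\le M+1-L\sqrt\ell/8.
$$

Since $J-1-k\ge(J-1)/2$ and $M+1\le3\ell$, Lemma 5 gives $d_1(s,g)/d_0(s,g)\le1-L/(48\sqrt\ell)$. As $R\ge2k\ell$, the gap is at least $1+\frac L{34}\sqrt{k/R}$.

Finally, $B\le4\ell^{3/2}$, so $|\mathcal S|\le25kB^32^k\le1600k\ell^52^k\le50R^52^k$. $\square$

**Proof of Corollary 1.** Pairs with $d\le R$ have ratio $1$. For the others, Theorem 1 with $\delta=\varepsilon=0$ bounds the ratio by $\rho_L\bigl(\frac{hR+\log4}{R-L-1}\bigr)$. This tends to $\rho_L(h)$ by right-continuity. Theorem 2(i) and property (c) give the lower bound. The expansion is Lemma 1(3). $\square$

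### A.3 State-Only Trajectories

**Proof of Theorem 3.** (i) For the analysis, extend every episode to $H$ transitions with arbitrary actions. Fix an episode, indices $i<j$, and a landmark $c$, and put $t=j-i$. By Lemma 2, each step's progress towards $c$ has conditional mean at most $1$ and conditional range at most $L$. The Azuma–Hoeffding inequality gives

$$
\Pr\Bigl(d(x_i,c)-d(x_j,c)>t+L\sqrt{\iota t/2}\Bigr)\le e^{-\iota}.
$$

There are at most $nH^2|\mathcal C|$ such events, so with probability at least $1-\eta/2$ none occurs. Taking $c=\phi(x_j)$ then gives

$$
d(\phi(x_i),\phi(x_j))\le\delta+d(x_i,c)\le2\delta+t+L\sqrt{\iota t/2}=w(t).
$$

Summing over the edges of a path proves the claim.

(ii) Consider a demonstration of $(c,c')$, continued until its hitting time $T$ of $c'$. Put $\Delta=d(c,c')\le R$. Let $\Xi_t$ be the sum, over the first $t$ steps, of the progress towards $c'$ minus its conditional mean. By Lemma 2, this is a martingale whose increments have conditional variance at most $L^2/4$.

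Let $\sigma=\min(T,\lfloor\Delta\rfloor)$. If $T\le\Delta$, then $\sigma=T$ and the total progress satisfies $\Delta\le T+\Xi_\sigma$. Therefore

$$
\mathbb E(\Delta-T)_+\le\mathbb E(\Xi_\sigma)_+=\tfrac12\mathbb E|\Xi_\sigma|\le L\sqrt R/4.
$$

Since $\mathbb ET\le\Delta+\nu$, it follows that $\mathbb E(T-\Delta)_+\le\nu+L\sqrt R/4$. By Markov's inequality, with probability at least $1/2$,

$$
T\le\Delta+2\nu+L\sqrt R/2\le2R\le H.
$$

Such an episode contributes an edge $c\to c'$ of weight at most $\Delta+\beta$, where $\beta=2\delta+2\nu+\frac32L\sqrt{\iota R}$. Every pair of distinct landmarks within $R$ receives such an edge, except with probability at most $|\mathcal C|^2e^{-n\alpha/2}\le\eta/2$.

Apply Lemma 4 with this $\beta$, and put $a=L\sqrt{\iota/R}\le1/4$. The hypotheses give $r\ge R/2$ and $\log4N\le\iota$. So $h\le2\iota/R$, and $\rho_L(h)\le1+a+a^2\le1+\frac54a\le\frac{21}{16}$. Thus

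$$
\frac{\hat d_{\mathcal D}(s,g)}{d(s,g)}\le\Bigl(1+\frac{16\delta+8\nu}R+6a\Bigr)\Bigl(1+\frac54a\Bigr)\le1+\frac{21(\delta+\nu)}R+10a.
$$

Together with part (i), this proves the theorem. $\square$

## B Landmarks without a Cover

In an irreversible environment, a two-sided cover may need almost every state. Random sampling, used for deterministic graphs by Ullman and Yannakakis (1991), avoids this under noise as well.

**Proposition 1.** *Let Assumption 1 hold. Put $d_{\max}=\max_{x,y}d(x,y)$, and suppose $j=\lfloor R/(2L+2)\rfloor\ge1$. Make each state a landmark independently with probability $p=\min\{1,\log(|\mathcal S|^2d_{\max}R/\eta)/j\}$. With probability at least $1-\eta$, every pair with $d(s,g)>R$ has a chain with hops at most $R$ and cost at most*

$$
\frac R{R-1}\,\rho_L\Bigl(\frac{2\log4|\mathcal S|}R\Bigr)\,d(s,g).
$$

*Proof.* Run an optimal policy from $s$ to $g$, independently of $\mathcal C$. Call a time $t<T$ *bad* if the run later reaches a state with $d(X_t,\cdot)>R$ without first visiting a landmark with $d(X_t,\cdot)>R/2$.

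The distance from $X_t$ rises by at most $L+1$ per step. Before it exceeds $R$, the run therefore visits at least $j$ distinct states at distance in $(R/2,R]$. So the probability that some time is bad is at most $d_{\max}(1-p)^j\le\eta/(|\mathcal S|^2R)$. By Markov's inequality and a union bound, with probability at least $1-\eta$ the set $\mathcal C$ makes this probability at most $1/R$ for every pair. Fix such a set.

Put $\tau_0=0$ and $y_i=X_{\tau_i}$. Let $\tau_i$ be the first $t>\tau_{i-1}$ at which $t=T$, or $d(y_{i-1},X_t)>R$, or $X_t$ is a landmark with $d(y_{i-1},X_t)>R/2$. The total $D=\sum_id(y_{i-1},y_i)$ satisfies $\max(m-1,1)\le2D/R$. Lemmas 1–3 with $N=|\mathcal S|$ give

$$
\mathbb ED\le\rho_L\bigl(2\log(4|\mathcal S|)/R\bigr)\,d(s,g).
$$

If no time is bad, the interior points are landmarks and every hop is at most $R$. This has probability at least $1-1/R$, so some such run has $D\le\mathbb ED/(1-1/R)$. $\square$

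## C Beyond Finite State Spaces

In a continuous environment, a subgoal is a region. Let the state space be standard Borel and the action set finite, and partition the states into finitely many measurable cells. Let $V_c(x)$ be the optimal expected time to enter cell $c$, and assume that it is bounded. It satisfies the Bellman equation and is attained by a stationary policy (Strauch, 1966).

Take the cells as landmarks, let $\phi(x)$ be the cell of $x$, and set $d(c,c')=\sup_{x\in c}V_{c'}(x)$. This is a quasimetric on cells, and the cost of a chain bounds the expected time needed to follow it. Replace Assumptions 1 and 3 by two conditions:

- For all $x,a,c$, the variable $V_c(Y)$ lies almost surely in an interval of length $L$.
- Each $V_c$ varies by at most $\delta$ within each cell.

The bound $\Lambda_{x,a}\le\Lambda_L$ and Lemma 3 hold with $V_c$ in place of $d(\cdot,c)$, by the same proofs. If an action at $x$ enters cell $c'$ with positive probability, then $V_{c'}(Y)\le L$ almost surely, so $V_{c'}(x)\le L+1$. This gives Equation 3 with $b=L+1$. The progress in hop $i$ is $V_{y_i}(X_{\tau_{i-1}})\ge D_i-\delta$, which gives Equation 4.

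The rest of the proof of Lemma 4 uses only the triangle inequality and $\mathbb ET\le d(s,g)$. Its bound, with the factor $\rho_L(h)$, therefore also holds for chains of cells.
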